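# Counting Causal Chains: The Exact Cost of Certifying a Joint Intervention in a Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment with off-target effects produces a pool of samples in which different units have received different, unrecorded interventions. When several variables respond, one wants to know whether they were perturbed together in some units or only separately in different ones.

We determine the cost of this question for soft interventions on linear Gaussian structural equation models. In this setting, Kumar, Shiragur and Uhler proved a sample bound polynomial in the inverse intervention strength for a fixed number of single-target interventions. Suppose that one intervention shifts every node of a set $T$ by order $\Delta$. We show that ruling out all mixtures in which no intervention hits all of $T$ takes $\Theta(\Delta^{-2\operatorname{ch}(T)})$ samples, where $\operatorname{ch}(T)$ counts the nonempty chains of $T$ in the ancestor order. We also find the sharp constant. For $s$ targets on a directed path the exponent is $2^{s+1}-2$, against $2$ with labelled data, and telling a path from its reverse can cost just as much. For general soft interventions on $s$ nodes, the worst-case exponent is $\Theta(3^s)$. Finally, even with three components and single targets, orienting one edge can require $\Omega(\Delta^{-8})$ samples.

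## 1 Introduction

The causal conclusions drawn from an experiment depend on which mechanisms it changed. With off-target effects, this set varies from unit to unit and is not recorded. The data then follow a mixture of interventional distributions, and the targets must be inferred from the mixture.

Kumar, Shiragur and Uhler [10] studied this problem for linear structural equation models (SEMs) with Gaussian noise. They recover the components from a number of samples polynomial in the dimension and in $1/\Delta$, where $\Delta$ measures the strength of the interventions. They deduce that mixed data identify the same interventional Markov equivalence class (I-MEC) as labelled data. Their theorem assumes that the number $k$ of components is fixed and that each intervention is atomic, meaning that it has one target. The degree of the polynomial is not determined.

We ask what survives when both assumptions are dropped. Full recovery does not: a mixture of narrower Gaussians can match any prescribed number of moments of a Gaussian, so interventions can hide and their absence cannot be certified. Their *presence* can be certified, at a cost that is polynomial in $1/\Delta$ and independent of $k$. We find the degree of this polynomial. It is set by the causal graph, and it is exponential in the number of targets even on a path.

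**Our contributions.** First, we compute the limiting minimax risk of certifying a joint shift on any set of nodes, in any linear Gaussian SEM whose total effects do not cancel (Theorem 4.1). The lower bound holds when the SEM is known exactly, and it uses a rival mixture with fixed weights and separated components. Second, for arbitrary soft interventions on $s$ nodes, we place the worst-case exponent between $3^{s-1}+1$ and $2(3^s-1)$ (Theorem 4.2). Third, we give a causal discovery problem on an $n$-node path that takes $2^{O(n)}$ labelled samples but at least $4^{2^n-1}$ mixed ones (Corollary 4.3). Finally, we prove an $\Omega(\Delta^{-8})$ bound for edge orientation under exactly the assumptions of [10] (Proposition 6.1).

## 2 Prior Work

**Mixtures of interventions.** The closest work is [10], whose model of soft interventions we use. It gives no lower bounds. Kumar and Sinha [11] study identifiability of mixtures of multi-target interventions on a given discrete network.

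**Lower bounds for Gaussian mixtures.** The theorem of [10] rests on Belkin and Sinha [1]. Moitra and Valiant [12] showed that parameter recovery must be exponential in $k$. Hardt and Price [8] found the sharp exponent $12$ for two Gaussians, and a lower bound on the exponent that is linear in $k$. Moment matching by Gauss–Hermite quadrature, combined with Hermite expansions of the likelihood ratio, is used by Diakonikolas, Kane and Stewart [6] and by Wu and Yang [15]. We borrow these tools. In those results the difficulty is governed by $k$. Our upper bounds are uniform in $k$, and our lower bounds must match moments under constraints imposed by the graph.

**Random coefficient models.** A mixture of soft interventions is a triangular system with random coefficients, in the spirit of [9]. For one equation it is classical that the $a$-th conditional moment is a polynomial of degree at most $a$ in the regressor [2]. Breunig and Hoderlein [4] develop specification tests for such models. Lemma 5.1 is a graph version of the classical fact. Our main technical contribution is its converse, Lemma 5.2.

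**Causal discovery with unknown targets.** Squires, Wang and Uhler [13] recover the targets and the I-MEC from data that are already separated by intervention. Choo, Shiragur and Uhler [5] allow random multi-target interventions but assume that the realized targets are observed.

## 3 Notation and Preliminaries

**Notation.** For a multi-index $\alpha\in\mathbb Z_{\ge0}^n$, we use $|\alpha|$, $\alpha!$ and $t^\alpha$ as usual. The Hermite polynomials are defined by $e^{xz-z^2/2}=\sum_a H_a(x)z^a/a!$, and $H_\alpha(u)=\prod_jH_{\alpha_j}(u_j)$. The standard normal distribution function is $\Phi$.

**Linear Gaussian SEM.** The nodes $1,\dots,n$ of a directed acyclic graph are numbered topologically. We write $i\prec j$ if $i$ is a proper ancestor of $j$. After centering and rescaling the variables, the observational model is
$$X=AX+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),$$
where $A_{jl}\neq0$ exactly when $l\to j$. Put $B=(I-A)^{-1}$. We assume throughout that $B_{ji}\ne0$ whenever $i\prec j$, which follows from faithfulness. Let $\Gamma$ be an upper bound on $\|B\|$ and on all these $1/|B_{ji}|$.

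We describe distributions through the *residuals* $U=(I-A)X$. The observational law is then $P_0=\mathcal N(0,I)$.

**Interventions.** A soft intervention $(\gamma,C,\delta)$, with $C$ supported on the edges, replaces the model by
$$X=(A+C)X+\varepsilon,\qquad \varepsilon\sim\mathcal N(\gamma,\,I+\operatorname{diag}\delta).$$
Under it,
$$U=\varepsilon+CX=\varepsilon+CBU. \tag{1}$$
Its *strength* at $j$ is $|\gamma_j|+\|C_j\|+|\delta_j|$, where $C_j$ is row $j$ of $C$. It *targets* $j$ if this is nonzero and *spares* $j$ otherwise. A *shift* has $C=0$ and $\delta=0$, so its law is $\mathcal N(\gamma,I)$.

We fix $L\ge2$. All interventions have entries at most $L$ in absolute value and noise variances at least $1/L$. We count $P_0$ as the intervention with no targets.

**Hermite transform.** For a mixture of Gaussians $Q$, let
$$\widehat Q(t)=\mathbb E_Q\,e^{t\cdot U-\|t\|^2/2}=\sum_\alpha \mathbb E_Q[H_\alpha]\,\frac{t^\alpha}{\alpha!}.$$
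The transform of $\mathcal N(m,I+S)$ is $\exp(m\cdot t+t^\top St/2)$. We say that this Gaussian has *size at most $\eta$* if $\|m\|\le\eta$ and $\|S\|_F\le\eta^2$.

For $f=\sum f_\alpha t^\alpha$, put $\|f\|^2=\sum\alpha!f_\alpha^2$. Replacing $t^\alpha$ by $H_\alpha$ is an isometry into $L^2(P_0)$, and it sends $\widehat Q$ to $dQ/dP_0$ when that density is square integrable. We use two standard consequences.

**(F1)** *If every component of $Q$ has size at most $\eta\le1/2$, the terms of $\widehat Q$ of degree above $D$ have norm at most $2(2\eta)^{D+1}$.*

By convexity it suffices to treat one component. Then $\widehat Q(t/(2\eta))$ is the transform of a Gaussian $\mathcal N(m,I+S)$ of size at most $1/2$. Its squared norm is $\det(I-S^2)^{-1/2}\exp(m^\top(I-S)^{-1}m)<4$. Undoing the scaling gives the claim.

**(F2)** *If $F\ge wP_0$, a test of $F$ against $F'$ with total error at most $1/3$ needs $N\ge w/\|\widehat F-\widehat{F'}\|^2$ samples.*

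Indeed, $\chi^2:=\chi^2(F'\|F)\le\|\widehat F-\widehat{F'}\|^2/w$. Total variation distance at least $2/3$ between the product measures forces $(1+\chi^2)^N\ge25/9>e$.

## 4 Problem Formulation and Main Results

In §4.1 we define the certification problem and give its sample complexity. In §4.2 we apply the result to causal discovery.

### 4.1 Certifying a Joint Intervention

**Definition 4.1 (Certification).** Fix a known SEM and a nonempty set $T$ of nodes. Let $\mathcal H_0(T)$ be the class of finite mixtures in which every intervention spares at least one node of $T$. For a family $\mathcal F$ of alternatives, define
$$\operatorname{Risk}_N(\mathcal F)=\inf_{\text{tests}}\Big\{\sup_{Q\in\mathcal H_0(T)}Q^{\otimes N}(\text{reject})+\sup_{F\in\mathcal F}F^{\otimes N}(\text{accept})\Big\}.$$
Let $N^*(\mathcal F)$ be the least $N$ for which this is at most $1/3$.

**Definition 4.2 (Chain counts).** Put $\nu_i=0$ for $i\notin T$, and
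$$\nu_i=1+\sum_{j\succ i}\nu_j\qquad(i\in T).$$
Then $\nu_i$ counts the chains $i=i_1\prec\dots\prec i_r$ in $T$. Hence $\operatorname{ch}(T):=|\nu|$ counts all nonempty chains in $T$.

**Theorem 4.1 (Exact cost of a joint shift).** *Fix $\pi\in(0,1)$ and a vector $g$ with support $T$. Let*
$$F_\Delta=(1-\pi)P_0+\pi\,\mathcal N(\Delta g,I),\qquad \kappa=\Delta^{\operatorname{ch}(T)}\,|g^\nu|\big/\sqrt{\nu!}\,.$$

*(a) If $\Delta\to0$ and $N\pi^2\kappa^2\to\lambda\in(0,\infty)$, then $\operatorname{Risk}_N(F_\Delta)\to2\Phi(-\sqrt\lambda/2)$. In particular,*
$$N^*(F_\Delta)=\Theta\big(\Delta^{-2\operatorname{ch}(T)}\big).$$

*(b) The lower bound holds against a single mixture $Q_\Delta\in\mathcal H_0(T)$ whose number of components and weights do not depend on $\Delta$. Its shift vectors are pairwise at least $\Delta$ apart. Each component shifts each of its targets by an amount of magnitude between $\Delta$ and $O(\Delta)$.*

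Part (b) shows that the difficulty does not come from vanishing weights, ineffective interventions or coinciding components. With labels, $O(\Delta^{-2})$ samples suffice for every $T$, because a spared node has $\mathbb E U_i=0$.

We next allow the joint intervention to be an arbitrary soft one. Fix $\pi\in(0,1)$. Let $\mathcal F_\Delta(T)$ consist of all mixtures $(1-\pi)Q+\pi P$, where $Q\in\mathcal H_0(T)$ and $P$ has target set $T$ and strength at least $\Delta$ at each target.

**Theorem 4.2 (General soft interventions).** *As $\Delta\to0$:*

*(a) for every SEM and every $T$ of size $s$, we have $N^*(\mathcal F_\Delta(T))=O(\Delta^{-2(3^s-1)})$;*

*(b) for every $s\ge2$, some SEM on $2s-1$ nodes and some $T$ of size $s$ have $N^*(\mathcal F_\Delta(T))=\Omega(\Delta^{-(3^{s-1}+1)})$.*

The constants depend on the SEM, $L$ and $\pi$, but not on the number of components. The proof is in §A.5.

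### 4.2 Causal Discovery from the Mixture

Let $X_1,\dots,X_n$ be a standard Gaussian random walk, with $n\ge2$. Its law is a linear Gaussian SEM on the forward path $1\to\dots\to n$, and also on the backward path $n\to\dots\to1$.

**Corollary 4.3 (Direction of a path).** *Let $F_\Delta$ be the equal mixture of the observational law and the atomic intervention on the backward path that shifts $X_n$ by $n\Delta$. Distinguishing $F_\Delta$ from mixtures of interventions with at most $n-1$ targets on the forward path takes*
$$\Theta\big(\Delta^{-2(2^n-1)}\big)$$
*samples as $\Delta\to0$. Moreover, there is an absolute constant $c$ such that at $\Delta=2^{-cn}$ it takes at least $4^{2^n-1}$ samples.*

*Proof.* Since $\mathbb E[X_j\mid X_n]=jX_n/n$, the intervention adds $j\Delta$ to each $X_j$. In the forward residuals its law is $P=\mathcal N(\Delta\mathbf 1,I)$. The first claim is Theorem 4.1 with $T=\{1,\dots,n\}$.

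For the second claim, apply Lemma 5.2 below with $\Gamma=n$, $D=2^n-1$ and $\eta=\Delta\sqrt n$. Choose $c$ so that $\Lambda\eta\le1/2$ and $\Delta\le1/4$. The lemma gives $Q\in\mathcal H_0(T)$ with
$$\|\widehat P-\widehat Q\|\le\Delta^D+2^{-D-1}\le2^{-D}.$$
Now apply (F2) to $F_\Delta$ and $(P_0+Q)/2$. ∎

The I-MEC of the first explanation contains only the backward path, while that of the rival contains the forward path. So these bounds apply to any procedure that finds the I-MEC when up to $n-1$ targets are allowed. With labels, $O(\Delta^{-2}\log n)$ samples refute the forward path.

**Remark.** The $\mathcal I$-faithfulness assumption of [10, 13] does not exclude this example. An SEM on a directed path is a rescaled random walk. By the formula for a Gaussian bridge, $\gamma_j$ has a nonzero coefficient in $\mathbb E[X_a\mid X_S]$ whenever an intervention vertex pointing to $j$ is d-connected to $a$ given $S$. Hence a single shift is $\mathcal I$-faithful. So is the rival, after an arbitrarily small generic change of its shifts.

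## 5 Proof Sketch of Theorem 4.1

Call $\alpha$ *protected* if
$$\alpha_i>\sum_{j\succ i}\alpha_j\qquad\text{for every }i\in T. \tag{2}$$
The index $\nu$ is protected. Induction from the last node shows that every protected $\alpha$ satisfies $\alpha\ge\nu$ coordinatewise. Thus $\nu$ is the only protected index of degree at most $\operatorname{ch}(T)$.

**Lemma 5.1 (Protected moments vanish).** *If $\alpha$ is protected and $Q\in\mathcal H_0(T)$, then $\mathbb E_QH_\alpha=0$.*

*Proof.* Take a component that spares $i\in T$. By (1), $U_i=\varepsilon_i\sim\mathcal N(0,1)$. Every other $U_j$ is linear in $\varepsilon$ and involves $\varepsilon_i$ only if $j\succ i$. Given the other noise variables, $\prod_{j\ne i}H_{\alpha_j}(U_j)$ is therefore a polynomial in $\varepsilon_i$ of degree less than $\alpha_i$. It is orthogonal to $H_{\alpha_i}(\varepsilon_i)$. ∎

Consequently, the statistic
$$h=\operatorname{sign}(g^\nu)\,H_\nu/\sqrt{\nu!}$$
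has mean $0$ on $\mathcal H_0(T)$ and mean $\pi\kappa$ under $F_\Delta$. This gives the upper bound.

The lower bound says that near $P_0$ there are no other constraints of low degree, not even inequalities. A *least element* of $T$ is a node of $T$ that is an ancestor of all the others. Let $\Pi_D$ keep the protected monomials of degree at most $D$ in a power series.

**Lemma 5.2 (Imitation).** *Let $D\ge1$, and suppose that $D=\operatorname{ch}(T)$ or that $T$ has no least element. Put $\Lambda=c_1\Gamma(nD)^{12}$, where $c_1$ is a suitable absolute constant. For every Gaussian $P$ of size at most $\eta\le1/\Lambda$, there is $Q\in\mathcal H_0(T)$ with*
$$\big\|\widehat P-\widehat Q-\Pi_D\widehat P\big\|\le(\Lambda\eta)^{D+1}.$$

The idea is as follows. An intervention that spares $i$ can still correlate $U_i$ with the residual of a descendant $j$, by changing an edge into $j$. This contributes a factor $t_it_j$. Shifts contribute factors $t_j$ for $j\neq i$. Products of these factors give every monomial that violates (2) at $i$.

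The obstacle is that mixture weights are positive, so the even powers of the edge changes cannot cancel among themselves. We cancel them with interventions that spare a *different* node. A parity argument shows that the process closes after three rounds.

With $P=\mathcal N(\Delta g,I)$ and $D=\operatorname{ch}(T)$, the lemma gives
$$\frac{dQ}{dP_0}-\frac{dP}{dP_0}=-\kappa h+o(\kappa)\qquad\text{in }L^2(P_0). \tag{3}$$
So $h$ carries asymptotically all the information that separates $F_\Delta$ from $Q_\Delta=(1-\pi)P_0+\pi Q$. Complete proofs are in §A.1–A.4.

## 6 Worked Examples

### 6.1 Exponents for Several Graphs

| Ancestor order on $T$ | Exponent of $1/\Delta$ in Theorem 4.1 |
|---|---|
| $s$ incomparable nodes | $2s$ |
| One ancestor of $s-1$ incomparable nodes | $4s-2$ |
| $d$ layers of $w$ incomparable nodes, each node preceding all later layers | $2(w+1)^d-2$ |
| $s$ nodes on one directed path | $2^{s+1}-2$ |

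Along a pathway, one to five targets give the exponents $2,6,14,30,62$. The growth is caused by changes of edge weights. If these were forbidden, $\prod_{i\in T}U_i$ would have mean zero under the null, and the exponent would be at most $2s$.

### 6.2 Two Atomic Interventions on One Edge

The next example has distinct single targets, three components and equal weights, so it lies within the model of [10].

**Proposition 6.1.** *There is a bivariate Gaussian law $P_0$ with the following property. For small $\Delta$, each orientation of the edge has an equal mixture of $P_0$ and one atomic intervention of strength $\Theta(\Delta)$ per node, such that distinguishing the two mixtures takes $\Omega(\Delta^{-8})$ samples.*

*Proof.* Let $X_1=\varepsilon_1$ and $X_2=-\frac34X_1+\varepsilon_2$. The standardized residuals of the reversed model are
$$\big(\tfrac45X_2,\ \tfrac54X_1+\tfrac35X_2\big)^\top=VU,\qquad V=\frac15\begin{pmatrix}-3&4\\4&3\end{pmatrix}.$$
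Let $P_1$ have $\gamma_1=\Delta$ and $\delta_1=-11\Delta^2$. Let $P_2$ have $\gamma_2=2\Delta$, $C_{21}=12\Delta^2$ and $\delta_2=4\Delta^2-144\Delta^4$. Then
$$\widehat P_1=e^{\Delta t_1-11\Delta^2t_1^2/2},\qquad \widehat P_2=e^{2\Delta t_2+12\Delta^2t_1t_2+2\Delta^2t_2^2}.$$
In the coordinates $x=t_1+2t_2$ and $y=2t_1-t_2$, expansion gives
$$\widehat P_1+\widehat P_2=2+\Delta x+\tfrac15\Delta^2(7x^2-8y^2)+\tfrac8{15}\Delta^3(2x^3-3xy^2)+(\text{terms of degree}\ge4).$$

Let $F=(P_0+P_1+P_2)/3$. Let $F'$ be obtained by the same recipe in the reversed model, so that $\widehat{F'}(t)=\widehat F(Vt)$. The map $V$ sends $(x,y)$ to $(x,-y)$, so the two transforms agree through degree $3$. By (F1) they differ by $O(\Delta^4)$ in norm, and (F2) finishes the proof. ∎

## 7 Conclusion

Mixed data can certify a joint intervention at a cost polynomial in its inverse strength, however many components the rival explanations have. For shifts, the degree of the polynomial is exactly twice the number of causal chains among the targets. Thus the agreement between mixed and labelled data found in [10] at the level of identifiability can conceal an exponential gap in sample size once several targets are allowed.

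## 8 Limitations and Future Work

The rivals in Theorems 4.1 and 4.2 have many components, and several of them share a target set. Requiring few components or distinct target sets could lower the exponent. Our upper bounds use the observational SEM, and the non-asymptotic lower bound needs $\Delta$ to be polynomially small in $n$, $\Gamma$ and $\operatorname{ch}(T)$. The two exponents in Theorem 4.2 differ by a factor less than $6$, and we have not closed this gap. We do not know whether the exponent $8$ in Proposition 6.1 is the worst possible for distinct atomic targets.

## A Missing Proofs

### A.1 Proof of Theorem 4.1(a)

*Upper bound.* Fix $r\in(0,1)$. Reject when the sample mean of $h$ is at least $\pi\kappa/2$ and the sample mean of $h^2$ is at most $1+r$. Since interventions are bounded, $\mathbb E h^4$ is bounded uniformly over all mixtures.

Under $F_\Delta$ we have $\mathbb Eh=\pi\kappa$ and $\mathbb Eh^2\to1$. By the Berry–Esseen and Chebyshev inequalities [7], the acceptance probability tends to $\Phi(-\sqrt\lambda/2)$.

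Under $Q\in\mathcal H_0(T)$ we have $\mathbb Eh=0$. The same inequalities bound the rejection probability, uniformly in $Q$, as follows.

- If $\mathbb Eh^2>1+2r$, it is $O(1/(Nr^2))$.
- If $r\le\mathbb Eh^2\le1+2r$, it is at most $\Phi\big(-\sqrt\lambda/(2\sqrt{1+2r})\big)+o(1)$.
- If $\mathbb Eh^2<r$, it is at most $4r/\lambda+o(1)$.

Letting $r\to0$ gives $\limsup\operatorname{Risk}_N\le2\Phi(-\sqrt\lambda/2)$.

*Lower bound.* Write $dQ_\Delta/dF_\Delta=1+\pi\kappa Z$. Then $Z=W/f$, where $W\to-h$ in $L^2(P_0)$ by (3), and $f=dF_\Delta/dP_0$. We have $f\ge1-\pi$ and $f\to1$ pointwise. Hence, under $F_\Delta$, the variable $Z$ has mean $0$, its variance tends to $1$, and $Z^2$ is uniformly integrable as $\Delta\to0$.

It follows that $\max_{a\le N}\kappa|Z_a|\to0$ in probability. By Lindeberg's theorem and the weak law of large numbers, the log-likelihood ratio satisfies
$$\sum_{a=1}^N\log(1+\pi\kappa Z_a)=\pi\kappa\sum_aZ_a-\frac{\pi^2\kappa^2}2\sum_aZ_a^2+o_P(1)\ \Rightarrow\ Y\sim\mathcal N(-\lambda/2,\lambda).$$
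The least total error of a test between $F_\Delta$ and $Q_\Delta$ therefore tends to $\mathbb E\min(1,e^Y)=2\Phi(-\sqrt\lambda/2)$.

The statement about $N^*$ follows because the risk is nonincreasing in $N$. ∎

### A.2 Proof of Lemma 5.2 and Theorem 4.1(b)

Put $K=5nD$. Write $\equiv$ for equality of power series through degree $D$.

Let $\xi_1,\dots,\xi_n$ be independent, each distributed according to the $2D$-point Gauss–Hermite rule [14]. Each takes values in the zeros of $H_{2D}$, none of which is $0$, and has the standard normal moments through order $4D-1$. The zeros of $H_a$ lie in $[-2\sqrt a,2\sqrt a]$. Hence $\|\xi\|\le K$, and for $a\le D$,
$$|H_a(\xi_j)|\le K^a,\qquad \mathbb E\big[H_a(\xi_j)\,e^{\xi_jz-z^2/2}\big]\equiv z^a. \tag{4}$$

Call a pair $(m,S)$, with $S$ symmetric, *$i$-admissible* if $m_i=0$ and $S_{ij}=0$ unless $j\succ i$. In particular $S_{ii}=0$. Let $\mathcal M$ be the convex hull, modulo $\equiv$, of the series $\exp(m\cdot t+t^\top St/2)$, where $(m,S)$ is $i$-admissible for some $i\in T$ and has entries in $[-1,1]$. For a polynomial $f$, put
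$$|f|_\rho=\sum_\alpha|f_\alpha|\rho^{-|\alpha|}.$$

We use two lemmas, proved in §A.3 and §A.4.

**Lemma A.1 (Unprotected directions are free).** *Let $D$ be as in Lemma 5.2. If $f$ is a linear combination of unprotected monomials of degrees $1,\dots,D$ and $|f|_{K^{-9}}\le1$, then $1+f\in\mathcal M$.*

**Lemma A.2 (Realization by interventions).** *There is an absolute constant $c_0$ with the following property. Let $G=\mathcal N(m,I+S)$ be $i$-admissible and of size at most $\eta$, and let $c_0\Gamma\eta\le\tau\le1/(c_0K)$. Then $G$ has the same moments through degree $D$ as a mixture of interventions that spare $i$ and have size at most $c_0K\tau$. The components are indexed and weighted by the values of $(\xi_j)_{j\ne i}$. Their shifts satisfy $|\gamma_j-\tau\xi_j|\le c_0K\Gamma\eta$ for $j\ne i$.*

*Proof of Lemma 5.2.* Let $f$ be the unprotected part of $\widehat P$ in degrees $1,\dots,D$, and put $\theta=K^{10}\eta$. The norm $|\cdot|_\rho$ is submultiplicative, so
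$$|f(t/\theta)|_{K^{-9}}\le\exp\Big(\frac{\sqrt n}K+\frac n{2K^2}\Big)-1\le1 .$$
By Lemma A.1, $1+f(t/\theta)\in\mathcal M$. Rescaling shows that $1+f$ agrees through degree $D$ with the transform of a finite mixture of admissible Gaussians $G_1,\dots,G_r$. Each has size at most $\sqrt n\,\theta\le K^{11}\eta$.

Choose $c_1$ so that $\Lambda=4c_0^2\Gamma K^{12}$. Apply Lemma A.2 to each $G_a$ with $\tau=c_0\Gamma K^{11}\eta$. We obtain $Q\in\mathcal H_0(T)$ with $\widehat Q\equiv\widehat P-\Pi_D\widehat P$, whose components have size at most $\Lambda\eta/4$. By (F1), the terms of $\widehat P-\widehat Q$ of degree above $D$ have norm at most
$$4(\Lambda\eta/2)^{D+1}\le(\Lambda\eta)^{D+1}.\qquad∎$$

*Proof of Theorem 4.1(b).* If $n=1$, take $Q_\Delta=P_0$. Otherwise run the construction with $P=\mathcal N(\Delta g,I)$ and $\eta=\Delta\|g\|$. Then $f(t/\theta)$ does not depend on $\Delta$, so the weights can be chosen independently of $\Delta$.

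When realizing $G_a$, use $\tau=\tau_a\Delta$ with constants $\tau_1<\dots<\tau_r$. The shifts at the targets are $\Delta(\tau_a\xi_j+O(1))$, where the $O(1)$ bound does not depend on $\tau_a$. Each $\xi_j$ takes finitely many values, all nonzero. Taking $\tau_1$ and the ratios $\tau_{a+1}/\tau_a$ large therefore gives the stated magnitudes and separations. All sizes remain $O(\Delta)$, so (3) still holds. ∎

### A.3 Proof of Lemma A.1

Say that a nonconstant monomial $t^\alpha$ is *available at scale $\rho$* if both $1\pm\rho^{|\alpha|}t^\alpha$ lie in $\mathcal M$. Since $1\in\mathcal M$, it is then available at all smaller scales. If every monomial of $f$ is available at scale $\rho$ and $|f|_\rho\le1$, convexity gives $1+f\in\mathcal M$. So it suffices to show that every unprotected monomial of degree $1,\dots,D$ is available at scale $K^{-9}$.

**Step 1: extracting a power of a covariance.** For each $0\le a\le D$ there are a finitely supported symmetric random variable $\zeta\in[-1,1]$ and a function $w$ with
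$$|w(\zeta)|\le K^{2a},\qquad\mathbb E\big[w(\zeta)e^{\zeta z}\big]\equiv z^a. \tag{5}$$
For $a=0$, take $\zeta=0$ and $w=1$.

For $a\ge1$, use Markov's inequality [3]: on $[-1,1]$, a polynomial $p$ of degree at most $D$ satisfies $\sup|p'|\le D^2\sup|p|$. The functional $p\mapsto p^{(a)}(0)$ thus has norm at most $D^{2a}$. By finite-dimensional duality, it is integration against a finitely supported signed measure $\mu$ on $[-1,1]$ of total variation at most $D^{2a}$.

Let the law of $\zeta$ be the normalized symmetrization of $|\mu|$, and let $w$ be the density of $\mu$ with respect to this law. Then $|w|\le2D^{2a}$, and (5) holds.

**Step 2: one monomial, with a side effect.** Suppose that $\alpha$ violates (2) at $i\in T$. Then we can factor
$$t^\alpha=t^\beta\prod_{j\succ i}(t_it_j)^{a_j},\qquad\beta_i=0.$$
For each $j\succ i$, take $(\zeta_j,w_j)$ as in (5) with exponent $a_j$. Choose the $\zeta_j$ independent of each other and of $\xi$. For $0<\sigma\le1/K$, define a random $i$-admissible pair by
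$$m_j=\sigma\xi_j,\quad S_{jj}=-\sigma^2\quad(j\ne i),\qquad\qquad S_{ij}=S_{ji}=\sigma^2\zeta_j\quad(j\succ i),$$
with all other entries zero.

Let $Y=K^{-|\alpha|}H_\beta(\xi)\prod_{j\succ i}w_j(\zeta_j)$. By (4) and (5), $|Y|\le1$ and $\mathbb EY=0$. So $1\pm Y$ are probability densities, and $\mathcal M$ contains
$$\mathbb E\big[(1\pm Y)e^{m\cdot t+t^\top St/2}\big]\equiv R\pm(\sigma/K)^{|\alpha|}t^\alpha. \tag{6}$$
Here $R$ is the truncation to degree $D$ of $\prod_{j\succ i}\mathbb E\,e^{\sigma^2\zeta_jt_it_j}$. The set of monomials of $R$ does not depend on $\sigma$.

**Step 3: cancelling the side effect.** Suppose that all monomials of $R-1$ are available at scale $\rho\le1$. Take $\sigma=\rho/K$. Then $|R-1|_\rho\le e^{n/K^2}-1\le1$, so $2-R\in\mathcal M$. Averaging this with (6) gives
$$1\pm\tfrac12(\rho/K^2)^{|\alpha|}t^\alpha\in\mathcal M.$$
Hence $t^\alpha$ is available at scale $\rho/K^3$.

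**Step 4: three rounds suffice.**

*Round 1: $\alpha_i=0$.* All $a_j$ vanish, so $R=1$. Thus $t^\alpha$ is available at scale $K^{-3}$.

*Round 2: $i$ is not a least element of $T$.* Some $z\in T\setminus\{i\}$ is not a descendant of $i$, and $R$ does not involve $t_z$. Every monomial of $R-1$ is covered by Round 1 at the node $z$. Thus $t^\alpha$ is available at scale $K^{-6}$.

*Round 3: $i$ is a least element of $T$.* By hypothesis, $D=|\nu|=2\nu_i-1$. Let $t^\omega$ be a monomial of $R-1$. Since the $\zeta_j$ are symmetric, $\omega_j$ is even for all $j\ne i$. Also $\omega_i=\sum_{j\ne i}\omega_j$ and $|\omega|\le D$, so
$$0<\sum_{j\ne i}\omega_j\le\nu_i-1=\sum_{j\ne i}\nu_j. \tag{7}$$
In particular $T\ne\{i\}$.

Suppose that $\omega$ satisfied (2) at every node of $T\setminus\{i\}$. Induction from the last node would give $\omega_j\ge\nu_j$ for all $j\ne i$, and (7) would force equality. But the last node of $T$ has $\nu_j=1$, which is odd.

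So $\omega$ violates (2) at a node that is not least, and Round 2 covers it. Thus $t^\alpha$ is available at scale $K^{-9}$. ∎

### A.4 Proof of Lemma A.2

All implied constants here are absolute, and $c_0$ is taken large.

**The edge changes.** Put $b=Se_i$ and $v=B(e_i+b)$. The vector $b$ is supported on the descendants of $i$, and $\|b\|\le\eta^2$. For each $j\succ i$, choose one parent $l$ of $j$ with $l=i$ or $l\succ i$. Then
$$|v_l|\ge1/\Gamma-\Gamma\eta^2\ge1/(2\Gamma).$$
Set $C_{jl}=b_j/v_l$ on the chosen edges, and set all other entries of $C$ to zero. Then $Cv=b$ and $C_i=0$. Moreover $\|C\|_F\le2\Gamma\eta^2$, so $M=CB$ satisfies $\|M\|_F\le2\Gamma^2\eta^2$.

**The required noise.** Let $U\sim G$. By (1), the noise that produces $U$ under these edge changes is $\varepsilon=(I-M)U$. We have $\varepsilon_i=U_i\sim\mathcal N(0,1)$, and
$$\operatorname{Cov}(\varepsilon,\varepsilon_i)=(I-M)(e_i+b)=e_i+b-Cv=e_i .$$
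So $\varepsilon\sim\mathcal N(m',I+W)$, where $m'_i=0$ and the $i$-th row and column of $W$ vanish. Also $\|m'\|\le2\eta$ and $\|W\|_F=O(\Gamma^2\eta^2)\le\tau^2$.

**Replacing correlated noise by a mixture.** Put $J=I-e_ie_i^\top$ and $Z=(W+\tau^2J)^{1/2}$. Then $I+W=(I-\tau^2J)+Z^2$. Consider the interventions with edge change $C$, diagonal noise covariance $I-\tau^2J$, and shift
$$\gamma=m'+Z\xi.$$
Each of them spares $i$. If $\xi$ were standard normal, the mixed noise would have exactly the law of $\varepsilon$. Since $\xi$ has the normal moments through degree $D$, the mixed noise has the moments of $\varepsilon$ through degree $D$. The map $U=(I-M)^{-1}\varepsilon$ is the same in all components, so the mixture matches the moments of $G$.

**Bounds.** We have $\|\gamma\|=O(K\tau)$, so all parameters respect the bound $L$ and all noise variances are at least $1/2$. In each component, $U$ has mean of norm $O(K\tau)$. Its covariance differs from $I$ by $O(\sqrt n\,\tau^2)$ in Frobenius norm. This gives the size bound.

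Finally, $W=JWJ$ implies $\|Z-\tau J\|\le\|W\|^{1/2}=O(\Gamma\eta)$. This gives the bound on $|\gamma_j-\tau\xi_j|$. ∎

### A.5 Proof of Theorem 4.2

Here $c$ denotes positive constants that depend only on the SEM and $L$, and $\Delta\le1$. We begin with a fact about functions of one variable.

**Lemma A.3.** *Fix integers $d,d'\ge0$ and a bound on $|\mu|+|\sigma|$. Let $f$ be a polynomial of degree at most $d'$. Then for some $a$ with $d<a\le d+d'+2$, the coefficient of $z^a$ in $f(z)e^{\mu z+\sigma z^2}$ has magnitude at least a positive constant times $\|f\|\,(|\mu|+|\sigma|)^{d+d'+2}$.*

*Proof.* Assume that $f$ and $q=\mu z+\sigma z^2$ are nonzero. Suppose that all these coefficients vanish. Then $fe^q=p+O(z^{d+d'+3})$ with $\deg p\le d$. We have $p\ne0$, because $fe^q$ vanishes at $0$ to order at most $d'$. It follows that
$$e^q\,(pf'-p'f+q'pf)=p\,(fe^q)'-p'fe^q=O(z^{d+d'+2}).$$
The bracket is a polynomial of degree at most $d+d'+1$. It is nonzero, since $q'pf$ has higher degree than the other two terms. This is a contradiction.

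By compactness, the largest of these coefficients is bounded below when $\|f\|=1$ and $\eta:=|\mu|+|\sigma|^{1/2}=1$. In general, substitute $z=y/\eta$. Since $\eta$ is bounded above, $\|f(\cdot/\eta)\|$ is at least a constant times $\|f\|$. Returning to $z$ multiplies the $a$-th coefficient by $\eta^a$. Finally, $\eta$ is at least a constant times $|\mu|+|\sigma|$. ∎

*Proof of (a).* Let $P=\mathcal N(m,I+S)$ be the joint intervention. Write
$$\log\widehat P=\sum_jt_j\ell_j,\qquad \ell_j=m_j+\sum_{l<j}S_{jl}t_l+\tfrac12S_{jj}t_j .$$
If $j\notin T$, then $U_j=\varepsilon_j$ is standard normal and independent of $U_{<j}$, so $\ell_j=0$.

If $j\in T$, write $U_j=\varepsilon_j+x\cdot U_{<j}$, where $x$ consists of the first $j-1$ entries of $C_jB$. By compactness of the parameter set, the eigenvalues of $\Sigma=\operatorname{Cov}(U_{<j})$ are bounded above and below. The identities
$$S_{<j,j}=\Sigma x,\qquad m_j=\gamma_j+x\cdot m_{<j},\qquad S_{jj}=\delta_j+x^\top\Sigma x$$
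show in turn that $C_j$, $\gamma_j$ and $\delta_j$ are $O(\|\ell_j\|)$. Hence $\|\ell_j\|\ge c\Delta$.

We now choose $\alpha_n,\dots,\alpha_1$ in turn. Once $\alpha_{>j}$ is chosen, the coefficient of $\prod_{l>j}t_l^{\alpha_l}$ in $\widehat P$ has the form $f_j\exp(\sum_{l\le j}t_l\ell_l)$, where $f_j$ is a polynomial in $t_1,\dots,t_j$. Let $r$ be the number of targets after $j$. We maintain
$$\sum_{l>j}\alpha_l+\deg f_j+2\le2\cdot3^r,\qquad\|f_j\|\ge c\,\Delta^{3^r-1}. \tag{8}$$
This holds for $j=n$, where $f_n=1$.

If $j\notin T$, choose $\alpha_j$ so that the coefficient of $t_j^{\alpha_j}$ in $f_j$ has the largest norm. This preserves (8).

If $j\in T$, compactness gives a point of $[0,1]^j$ at which $|f_j\ell_j|\ge c\|f_j\|\|\ell_j\|$, since a product of nonzero polynomials is nonzero. At that point, $|f_j|\ge c\|f_j\|$ and $|\ell_j|\ge c\Delta$. Freeze its first $j-1$ coordinates. Apply Lemma A.3 in the variable $t_j$, with $d=\sum_{l>j}\alpha_l$ and $d'=\deg f_j$. We obtain $\alpha_j$ with
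$$\sum_{l>j}\alpha_l<\alpha_j\le2\cdot3^r,\qquad\|f_{j-1}\|\ge c\,\Delta^{2\cdot3^r}\|f_j\|.$$
Since $\deg f_{j-1}\le\deg f_j+\alpha_j$, condition (8) holds at $j-1$ with $r+1$ in place of $r$.

At the end, $\alpha$ is protected, $|\alpha|\le2\cdot3^s$ and $|\mathbb E_PH_\alpha|\ge c\Delta^{3^s-1}$. By Lemma 5.1, the mean of $H_\alpha$ under the alternative is $\pi\mathbb E_PH_\alpha$, while all protected means vanish under the null.

Reject if some protected $H_\alpha$ of degree at most $2\cdot3^s$ has sample mean at least $\frac12c\pi\Delta^{3^s-1}$ in magnitude. The variances are uniformly bounded, so Chebyshev's inequality and a union bound give (a).

*Proof of (b).* Take the complete acyclic graph with unit weights on $1,\dots,2s-2$, together with an isolated node $z$. Let $T=\{2,4,\dots,2s-2,z\}$, which has no least element.

Let $P$ shift $z$ by $\Delta$. At each node $2r$, let it add $\Delta U_{2r-1}$ to the structural equation and set the noise variance to $1-\Delta^2$. This is a valid edge change, because $U_{2r-1}$ is a linear function of the parents of $2r$. The strength is at least $\Delta$ at each target. The size of $P$ is $O(\sqrt\Delta)$, and
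$$\widehat P=\exp\Big(\Delta t_z+\Delta\sum_{r=1}^{s-1}t_{2r-1}t_{2r}\Big).$$

A monomial $t_z^{a_0}\prod_r(t_{2r-1}t_{2r})^{a_r}$ is protected only if $a_0\ge1$ and $a_r>2\sum_{l>r}a_l$ for all $r\ge1$. This forces $a_r\ge3^{s-1-r}$. Its coefficient is then at most $\Delta^{(3^{s-1}+1)/2}$.

Lemma 5.2 with $D=3^{s-1}$ therefore gives $Q\in\mathcal H_0(T)$ with
$$\|\widehat P-\widehat Q\|=O\big(\Delta^{(3^{s-1}+1)/2}\big).$$
Applying (F2) to $(1-\pi)P_0+\pi P$ and $(1-\pi)P_0+\pi Q$ proves (b). ∎
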